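\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newtheorem{defi}{Definition}
\newtheorem{prop}[defi]{Proposition}
\newtheorem{thm}[defi]{Theorem}
\newtheorem{lem}[defi]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hil}{\mathcal{H}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\dt}{{\delta t}}
\newcommand{\eps}{\varepsilon}
\newcommand{\deq}{\mathrel{\mathop:}=}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\av}[1]{\bigl\langle#1\bigr\rangle}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\Ima}{Im}
\DeclareMathOperator{\tr}{tr}

\title{True Natural Gradient Optimization on Singular Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ollivier's lightweight algorithm TANGO is known to converge to the natural
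gradient flow when the Fisher matrix is uniformly invertible. Neural
networks, mixtures and matrix factorizations do not satisfy this
assumption.

We remove it. On every $C^\infty$ model, with no condition on the rank or on
the small eigenvalues of the Fisher matrix, TANGO with a very loose clipping
of its velocity follows exact natural gradient trajectories as the learning
rate tends to $0$, for as long as the parameter stays bounded. These
trajectories may hit the singular set, slide along it, and leave it. The
same holds for the damped natural gradient when the damping vanishes; in
particular, the natural gradient flow can be continued through
singularities.

The proof combines a version of Sard's theorem along curves with an energy
inequality for the nearly singular directions.
\end{abstract}

Consider a model $p_\theta(y|x)$, $\theta\in\R^d$, trained by minimizing the
mean $L(\theta)$ of the log-loss $\ell(y|x)=-\ln p_\theta(y|x)$ on some data.
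Write $J(\theta)$ for its Fisher matrix and $F(\theta)=\nabla L(\theta)$.
Amari's natural gradient flow \cite{Ama98} is $\dot\theta=-J^{-1}F$.

In most models of interest $J$ is singular, and its rank depends on
$\theta$. Using the pseudo-inverse $J^+$ does not settle the matter. For
instance, fit $UU^\top$ by least squares to a symmetric matrix that has a
negative eigenvalue. From any invertible $U$, the flow $\dot\theta=-J^+F$
moves $UU^\top$ in a straight line toward the target. So in finite time it
reaches the boundary of the positive cone, where the rank of $J$ drops and
$J^+F$ blows up.

To say what a natural gradient should do from then on, we write the equation
on the predictions of the model.

\begin{defi}[Smooth model]
\label{def:model}
A \emph{smooth model} is a $C^\infty$ map $f$ from $\R^d$ to a real separable
Hilbert space $\Hil$, together with a continuous map $b\colon\R^d\to\Hil$ such
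that $b(\theta)=b(\theta')$ whenever $f(\theta)=f(\theta')$. Setting
$D\deq\partial f/\partial\theta$, its Fisher matrix and mean gradient are
\begin{equation}
\label{eq:JF}
J=D^\top D,\qquad F=D^\top b
\end{equation}
We denote by $\Pi(\theta)\deq DJ^+D^\top$ the orthogonal projector onto
$\Ima D(\theta)$.
\end{defi}

Here $f(\theta)$ lists the predictions, in coordinates where the Fisher
metric is Euclidean, and $b$ is the gradient of the loss with respect to the
predictions. Any network with smooth activations and a softmax or Gaussian
output has this form (see the implementation remarks). Nothing is assumed
about the rank of $D$.

\begin{defi}[Natural gradient trajectory]
\label{def:traj}
A bounded measurable path $(\theta^t)_{0\le t<\tau}$ is a \emph{natural
gradient trajectory} issued from $\theta_0$ if $t\mapsto f(\theta^t)$ is
absolutely continuous, starts at $f(\theta_0)$, and satisfies, for almost
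every $t$,
\begin{equation}
\label{eq:nat}
\frac{\mathrm d}{\mathrm dt}f(\theta^t)
=-D(\theta^t)\,J(\theta^t)^+F(\theta^t)=-\Pi(\theta^t)\,b(\theta^t)
\end{equation}
\end{defi}

When $f$ is an embedding, this is Amari's flow. In general, the predictions
move with the exact natural gradient velocity, while the parameter is free
to move, or to jump, among values with the same predictions. The
discontinuous right-hand side of \eqref{eq:nat} is neither regularized nor
convexified, and the definition is invariant under changes of variable in
$\theta$.

\begin{defi}[Clipped TANGO]
\label{def:tango}
Fix $0<\dt<1$, $\gamma>0$ and $V>0$, and start from $\theta_0$ and $v_0=0$. At
step $k$, draw a data point $(x_k,y_k)$ and a pseudo-label
$\tilde y_k\sim p_{\theta_{k-1}}(\cdot|x_k)$. Let $g_k$ and $\tilde g_k$ be the
gradients of $\ell(y_k|x_k)$ and $\ell(\tilde y_k|x_k)$ at $\theta_{k-1}$, and
set
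\begin{align}
u_k&=(1-\dt)\bigl(v_{k-1}-\gamma\,(v_{k-1}^\top\tilde g_k)\,\tilde g_k\bigr)
+\gamma g_k\\
v_k&=u_k\min(1,V/\norm{u_k}),\qquad\qquad
\theta_k=\theta_{k-1}-\dt\,v_k
\end{align}
\end{defi}

For $V=\infty$ this is TANGO as introduced in \cite{Oll17}. We only ask that
$V\to\infty$ and $\dt\,V^2\to0$ when $\dt\to0$; an example is
$V=(\dt\ln(1/\dt))^{-1/2}$. The rate $\gamma$ stays fixed, so the noise on $v$
does not vanish.

Throughout, we fix a horizon $T$ and an arbitrary closed ball $\Theta$ around
$\theta_0$. By the \emph{moment conditions} we mean that $\E gg^\top$ is
continuous in $\theta$ and vanishes on $\ker J$, and that on $\Theta$,
\begin{equation}
\label{eq:R}
\E\bigl[\norm{\tilde g}^2\,\tilde g\tilde g^\top\bigr]\preccurlyeq R^2J,
\qquad \gamma\le1/R^2
\end{equation}
This is the restriction on $\gamma$ used in \cite{Oll17}. It holds with
$R=\sup\norm{\tilde g}$, whatever the small eigenvalues of $J$.

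We prove the following:
\begin{enumerate}
\item On every smooth model, when $\dt\to0$, clipped TANGO stays close to an
\emph{exact} natural gradient trajectory until time $T$ or until it leaves
$\Theta$ (Theorem~\ref{thm:tango}). This is the main result.
\item So does the damped natural gradient $\dot\theta=-(J+\lambda\Id)^{-1}F$
when $\lambda\to0$. Consequently, if the loss has bounded sublevel sets,
natural gradient trajectories exist on arbitrarily long time intervals from
every initial point (Proposition~\ref{prop:damped}).
\item While the rank of $J$ stays constant, clipping is not needed and the
limit is unique. Even then, the parameter need not follow $\dot\theta=-J^+F$
(Proposition~\ref{prop:rank}), so the freedom left in
Definition~\ref{def:traj} is needed.
\end{enumerate}

The difficulty is already visible for the damped flow. An eigendirection of
$J$ with eigenvalue $s$ is followed at a fraction $s/(s+\lambda)$ of its
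natural speed. However small $\lambda$ is, the parameter might linger where
some $s$ is comparable to $\lambda$, or shuttle between points with the same
predictions and different tangent spaces. The limiting predictions $z$ would
then move along an average of partial projections of $b$.

Two facts exclude this. First, at almost every time, \emph{any} curve of
predictions is tangent to the model at \emph{all} the parameters that
represent it. This forces $-\dot z$ to be the projection of $b$ on a subspace
common to all these tangent spaces. The loss then decreases at rate at most
$\norm{\Pi b}^2$, with equality only if \eqref{eq:nat} holds. Second, the loss
decreases at least this fast. The second fact is obvious for the damped
flow; for TANGO, we have to show that noise cannot push the loss up through
the nearly singular directions.

\paragraph{Related work.}
The closest result is \cite{Oll17}, which proves convergence of TANGO when
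$J\succcurlyeq\lambda\Id$ everywhere, with constants depending on $\lambda>0$.
That proof uses the contraction of the update of $v$ and the Lipschitz
continuity of $J^{-1}$; both fail here. We keep its variance assumption,
which goes back to work on averaged least squares \cite{BM13}.

That singularities are central to learning has long been stressed
\cite{APO06,Wat09}. For overparameterized models, \cite{vOMA23} identify
$DJ^+F$ with a projection and discuss singular points, while convergence
results such as \cite{ZMG19} keep the Jacobian of full row rank along the
trajectory. The SPRING optimizer \cite{GAL24} is a relative of TANGO;
\cite{GHL25} connect it to sketch-and-project methods, and \cite{WL26} show
that its momentum can diverge along the kernel of the Fisher matrix.

When $-b$ is a general vector field on $\Hil$, Equation~\eqref{eq:nat} is the
Dirac--Frenkel variational principle, and our results apply to it. The damped
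version is studied in \cite{FLLN24} for maps $f$ of varying rank. The error
is bounded there in terms of the defect, and the other stability estimates
deteriorate as the damping vanishes. An inertial version, close in spirit to
a noiseless TANGO, is proposed in \cite{RP26}. We know of no earlier
identification of the limit of any of these schemes, or existence theorem
for \eqref{eq:nat}, valid for general smooth $f$ across changes of rank.

Several ingredients of the proof have known counterparts. Passing to the limit
in a gradient flow through a dissipation inequality is a standard strategy
\cite{SS04}. In tame nonsmooth optimization, one uses that curves are almost
everywhere tangent to the strata of a stratification \cite{DDKL20}.
Lemma~\ref{lem:sard} plays this role for $C^\infty$ maps, which need not be
stratifiable; its proof adapts the classical proof of Sard's theorem
\cite{Mil65}.

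\paragraph{Discussion and shortcomings.}
Natural gradient trajectories are not unique. For $f(\theta)=\theta^3$ and
$b=f+1$, a trajectory may wait for any length of time at $0$ before going on.
We show that TANGO is close to some trajectory, not which one. In particular
we make no claim about escaping saddle points.

The proof is by compactness and gives no rate. It also uses infinite
smoothness: Lemma~\ref{lem:sard} contains Sard's theorem for real functions,
which fails for $C^k$ functions in large enough dimension \cite{Whi35}. ReLU
networks are not covered.

Some restriction to bounded parameters is unavoidable, since Amari's flow
itself can reach infinity in finite time (take $f=\tanh$ and $b=f-2$).

We do not know whether clipping can be dropped at changes of rank. The
clipped and original algorithms agree until $\norm{u_k}$ first exceeds $V$,
an event that can be monitored during training.

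\paragraph{Implementation remarks: usual models, minibatches.}
Let $\pi_x$ and $\pi_{xy}$ be the frequencies of $x$ and of $(x,y)$ in a finite
dataset. For classification with positive probabilities $p_\theta(y|x)$ that
are smooth in $\theta$, the identities \eqref{eq:JF} hold with
\begin{equation}
f_{xy}=2\sqrt{\pi_x\,p_\theta(y|x)},\qquad b_{xy}=-2\pi_{xy}/f_{xy}
\end{equation}
and $\tilde g$ is bounded on $\Theta$. For regression with
$p_\theta(\cdot|x)=\mathcal N(\mu_\theta(x),\Id)$, they hold with
\begin{equation}
f_x=\sqrt{\pi_x}\,\mu_\theta(x),\qquad b_x=f_x-\sqrt{\pi_x}\,\bar y_x
\end{equation}
where $\bar y_x$ is the mean label of $x$. Given $x$, the vector $\tilde g$ is
then a centered Gaussian, and \eqref{eq:R} holds with
$R^2=3\sup_{x,\theta\in\Theta}\E[\norm{\tilde g}^2\mid x]$. In both cases a
vector of $\ker J$ is orthogonal to every possible value of $g$. So the moment
conditions only ask that $\gamma\le1/R^2$.

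An infinite-dimensional $\Hil$ accommodates, for instance, smooth mixtures of
positive densities on a compact space, trained on fresh samples from a
bounded density $q$. There, $f=2\sqrt{p_\theta}\in L^2$ and
$b=-q/\sqrt{p_\theta}$.

Averaging $g$ and $\tilde g\tilde g^\top$ over a minibatch preserves the
assumptions of Theorem~\ref{thm:general} below. That theorem also allows any
momentum factor tending to $1$ in place of $1-\dt$.

\paragraph{TANGO in regions of constant rank.}
Along $\ker J$, the velocity of TANGO decays only at rate $\dt$ per step. This
component therefore survives in the limit as a new variable $s$.

Let $U\subset\Theta$ be an open set on which $J$ has constant rank. Let $Q$ be
the orthogonal projector onto $\ker J$, which is smooth on $U$, and
$P\deq\Id-Q$. For a matrix $M$, let $\Gamma(M)\deq\sum_{ij}M_{ij}(\partial_iQ)e_j$
with $(e_j)$ the standard basis. Set $\hat A\deq\tilde g\tilde g^\top$ and
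$v^{\otimes2}\deq vv^\top$.

\begin{prop}
\label{prop:rank}
Consider a smooth model satisfying the moment conditions. Assume that on $U$
the first and second moments of the pair $(g,\hat A)$ are $C^1$ in $\theta$,
and that its fourth moments are locally bounded. Then for $\theta\in U$ there
is a unique symmetric matrix $\Sigma$ with $Q\Sigma=0$ and
\begin{equation}
\label{eq:Sigma}
J\Sigma+\Sigma J-\gamma\,\E[\hat A\Sigma\hat A]
=\gamma\,\E\bigl[(g-\hat AJ^+F)^{\otimes2}\bigr]
\end{equation}
Assume that the solution of
\begin{equation}
\label{eq:inertial}
\dot\theta=-(J^+F+s),\qquad
\dot s=-s-\Gamma\bigl((J^+F+s)^{\otimes2}+\Sigma\bigr)
\end{equation}
started at $(\theta_0,0)$ exists on $[0,T]$, with $\theta^t\in U$.

Then $\theta^t$ is a natural gradient trajectory, and TANGO without clipping
satisfies $\max_{k\le T/\dt}\norm{\theta_k-\theta^{k\dt}}\to0$ in probability.
Moreover, for some $c<1/2$, one has $\max_{k\le T/\dt}\norm{v_k}\le\dt^{-c}$ with
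probability tending to $1$.
\end{prop}

The proof (Appendix~\ref{sec:app}) is an averaging argument and is not used in
the rest of the text. By the last claim, the threshold
$V=(\dt\ln(1/\dt))^{-1/2}$ is, with high probability, never reached in this
situation.

At a point where $F=0$, the flow $\dot\theta=-J^+F$ is at rest, whereas
\eqref{eq:inertial} starts with acceleration $\Gamma(\Sigma)$. This can be
nonzero. Differentiating $QJ=0$ gives, for $u\in\ker J$,
\[
u\cdot\Gamma(P)=-\sum_{ij}J^+_{ij}\;\partial_u\partial_if\cdot\partial_jf
=-\tfrac12\tr(J^+\partial_uJ)
\]
Take the model $\mathcal N(\theta_1\theta_2,1)$, with data $\{0,2\}$ and initial
point $(2,1/2)$. There $F=0$, $J=\norm\theta^2P$ and
$\Sigma=\gamma P/(2-3\gamma\norm\theta^2)$. So $\Gamma(\Sigma)$ is a positive
multiple of $-Q\theta\ne0$, and TANGO slides along the hyperbola
$\theta_1\theta_2=1$. This force is analogous to the Fixman force of
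constrained mechanics \cite{Fix74} and to the slow drift of SGD along a
manifold of minimizers \cite{LWA22}.

\paragraph{Convergence to the natural gradient through singularities.}
Say that two paths $(\theta^t)_{t<\tau}$ and $(\bar\theta^t)_{t<\bar\tau}$ are
\emph{$\eta$-close} if $\abs{\tau-\bar\tau}<\eta$ and, on their common interval
of definition,
\begin{equation}
\sup_t\norm{f(\theta^t)-f(\bar\theta^t)}<\eta,\qquad
\int\norm{\theta^t-\bar\theta^t}\dd t<\eta
\end{equation}
Thus both the predictions and the parameters are compared.

Given iterates $\theta_k$, let $n$ be the first $k$ such that
$\theta_k\notin\Theta$, or $\lfloor T/\dt\rfloor$ if that is smaller. The
\emph{path of the iterates} is $t\mapsto\theta_{\lfloor t/\dt\rfloor}$ for
$0\le t<n\,\dt$.

\begin{thm}
\label{thm:tango}
Consider clipped TANGO on a smooth model satisfying the moment conditions.
Keep $\gamma$ fixed and let $\dt\to0$, with $V\to\infty$ and $\dt\,V^2\to0$.

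Then for every $\eta>0$, with probability tending to $1$, the path of the
iterates is $\eta$-close to a natural gradient trajectory issued from
$\theta_0$.
\end{thm}

This will follow from Theorem~\ref{thm:general}. We first treat the damped
flow, which has neither noise nor inertia but needs all of the geometry.

\begin{prop}
\label{prop:damped}
On a smooth model, consider a solution of $\dot\theta=-(J+\lambda\Id)^{-1}F$
started at $\theta_0$, and stopped at time $T$ or when it leaves $\Theta$. For
every $\eta>0$, if $\lambda>0$ is small enough, this path is $\eta$-close to a
natural gradient trajectory issued from $\theta_0$.

If these solutions stay in $\Theta$ up to time $T$ for some sequence
$\lambda\to0$, then a natural gradient trajectory issued from $\theta_0$ exists
on $[0,T)$. This is so for every $T$ when $F=\nabla L$ and
$\{L\le L(\theta_0)\}\subset\Theta$.
\end{prop}

The proof takes two lemmas. The first is the tangency property announced
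above. For $\Hil=\R$ and $z^t=t$, it states that the critical values of $f$ form
a null set.

\begin{lem}[Sard's theorem along a curve]
\label{lem:sard}
Let $f$ be a $C^\infty$ map from an open subset of $\R^d$ to $\Hil$, and let
$z\colon[0,T]\to\Hil$ be differentiable almost everywhere. Then for almost
every $t$, one has $\dot z^t\in\Ima D(\theta)$ for \emph{every} $\theta$ such
that $f(\theta)=z^t$.
\end{lem}

\begin{proof}
Call $(t,\theta)$ \emph{bad} if $f(\theta)=z^t$, and $\dot z^t$ exists and is not
in $\Ima D(\theta)$. We show by induction on $d$ that the times of bad pairs
form a null set. For $d=0$, these are times at which $z$ takes one given value
with a nonzero derivative. They are isolated from each other, hence
countable.

Let $d\ge1$, and let $f_i$ be the coordinates of $f$ in an orthonormal basis of
$\Hil$. Let $\mathcal G$ be the countable family made of all minors of the
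matrix $(\partial_jf_i)$ and of their partial derivatives of all orders. For
$G\in\mathcal G$, the set $S_G\deq\{G=0,\ \nabla G\ne0\}$ is a smooth
hypersurface, covered by countably many charts. A bad pair with
$\theta\in S_G$ is still bad for the restriction of $f$ to such a chart, since
the image of the differential can only shrink. By induction, the times of
these pairs form a null set.

Now take a bad pair $(t,\theta)$ with $\theta$ in none of the $S_G$. Any
function of $\mathcal G$ that vanishes at $\theta$ has zero gradient there, and
so, by iteration, vanishes to infinite order. We claim that there is an
integer $m$ such that
\begin{equation}
\label{eq:flat}
f(\theta')=z^{t'},\quad\abs{t'-t}+\norm{\theta'-\theta}\le1/m
\quad\Longrightarrow\quad
\abs{t'-t}\le m\norm{\theta'-\theta}^{d+1}
\end{equation}

Let $r$ be the rank of $D(\theta)$. Choose $r$ of the $f_i$ with independent
gradients at $\theta$, call them $x=(x_1,\ldots,x_r)$, and complete them into
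local coordinates $(x,y)$; one of the two groups may be empty. All minors of
size $r+1$ vanish at $\theta$, hence to infinite order. By the Cauchy--Binet
formula this remains true in the new coordinates. In these coordinates, each
$\partial f_i/\partial y_j$ is either zero or, up to sign, such a minor. So all
derivatives of the $\Hil$-valued function $\partial_yf$ vanish at $\theta$.
Writing $\theta=(x,y)$ and $\theta'=(x',y')$, Taylor's formula gives
\[
f(x',y')=f(x',y)+O\bigl(\norm{\theta'-\theta}^{d+1}\bigr)
\]
If $f(\theta')=z^{t'}$, then $x'-x$ consists of coordinates of $z^{t'}-z^t$, so it
is $O(\abs{t'-t})$. Therefore
\[
z^{t'}-z^t=\partial_xf(x,y)\,(x'-x)+O\bigl(\abs{t'-t}^2\bigr)
+O\bigl(\norm{\theta'-\theta}^{d+1}\bigr)
\]
The first term on the right lies in $\Ima D(\theta)$. Applying $\Id-\Pi(\theta)$
yields
\[
(t'-t)\,(\Id-\Pi(\theta))\,\dot z^t+o(\abs{t'-t})
=O\bigl(\norm{\theta'-\theta}^{d+1}\bigr)
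\]
Since $(\Id-\Pi(\theta))\dot z^t\ne0$, this proves \eqref{eq:flat}.

The remaining bad pairs thus split into countably many pieces, each with a
single value of $m$ and with diameter at most $1/m$ for the distance in
\eqref{eq:flat}. Cover the values of $\theta$ in one piece with $O(h^{-d})$ cubes
of side $h$. By \eqref{eq:flat}, the times associated with one cube lie in an
interval of length $O(h^{d+1})$. So the times of the piece have outer measure
$O(h)$, and $h$ is arbitrary.
\end{proof}

The second lemma is a deterministic criterion for convergence to the natural
gradient. In it, $-W_j$ stands for the velocity of the predictions.

\begin{lem}
\label{lem:crit}
Consider a smooth model. For each $j$, let $\tau_j\le T$, and let
$\vartheta_j\colon[0,\tau_j)\to\Theta$ and $W_j\colon[0,\tau_j)\to\Hil$ be
measurable. With $b$, $D$, $J$, $F$ evaluated at $\vartheta_j(t)$, assume that
when $j\to\infty$,
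\begin{align}
&\int_0^{\tau_j}\norm{W_j}^2\dd t=O(1)\tag{C1}\label{C1}\\
&\sup_{t<\tau_j}\Bigl\lVert f(\vartheta_j(t))-f(\theta_0)+\int_0^tW_j\Bigr\rVert
\to0\tag{C2}\label{C2}\\
&\int_0^{\tau_j}X(t,\vartheta_j(t))\cdot D^\top(b-W_j)\dd t\to0\tag{C3}\label{C3}\\
&\liminf\int_0^{\tau_j}\bigl(b\cdot W_j-F^\top(J+\eps\Id)^{-1}F\bigr)\dd t\ge0
\tag{C4}\label{C4}
\end{align}
for every polynomial map $X\colon\R\times\R^d\to\R^d$ with rational
coefficients, and every rational $\eps>0$.

Then for every $\eta>0$ and all large $j$, the path $\vartheta_j$ is
$\eta$-close to a natural gradient trajectory issued from $\theta_0$, which lies
in $\Theta$ and whose duration is a limit point of $(\tau_j)$.
\end{lem}

\begin{proof}
It suffices to show that every subsequence has a further subsequence along
which the conclusion holds.

\emph{Extraction of a limit.} Extend $W_j$ by $0$ to $[0,T]$. Let $\nu_j$ be the
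image of Lebesgue measure on $[0,\tau_j)$ under $t\mapsto(t,\vartheta_j(t))$.
Along a subsequence, $\tau_j\to\tau$, $W_j\to W$ weakly in $L^2([0,T];\Hil)$, and
$\nu_j\to\nu$ weakly on the compact set $[0,T]\times\Theta$. The case $\tau=0$ is
trivial. The time marginal of $\nu$ is Lebesgue measure on $[0,\tau]$, so that
$\nu=\mathrm dt\,\nu_t(\mathrm d\theta)$ for some probability measures $\nu_t$.

Set $z^t\deq f(\theta_0)-\int_0^tW$, and define $z_j^t$ in the same way from
$W_j$. For each $t$, $z_j^t\to z^t$ weakly. By \eqref{C2}, $z_j^t$ approaches the
compact set $f(\Theta)$, so the convergence is strong and $z^t\in f(\Theta)$. By
\eqref{C1} the $z_j$ are equicontinuous, so the convergence is uniform. Thus
\begin{equation}
\label{eq:unif}
\sup_{t<\tau_j}\norm{f(\vartheta_j(t))-z^t}\to0
\end{equation}
and $f(\theta)=z^t$ for $\nu$-almost every $(t,\theta)$.

As $\Theta$ is compact, $b$ factors through a continuous function on
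$f(\Theta)$; let $b^t$ be its value at $z^t$. Then $b(\vartheta_j(t))-b^t\to0$
uniformly, and $b(\theta)=b^t$ $\nu$-almost everywhere. By Lemma~\ref{lem:sard},
\begin{equation}
\label{eq:tangent}
\Pi(\theta)\,\dot z^t=\dot z^t\qquad\text{for $\nu$-almost every }(t,\theta)
\end{equation}

\emph{The limit equation.} The operators $\Pi_\eps\deq D(J+\eps\Id)^{-1}D^\top$
are continuous in $\theta$, lie between $0$ and $\Id$, and tend to $\Pi$ at every
$\theta$ when $\eps\to0$. Letting $j\to\infty$ and then $\eps\to0$ in \eqref{C4}
gives
\begin{equation}
\label{eq:dissip}
\int\bigl(b\cdot\dot z+\norm{\Pi b}^2\bigr)\dd\nu\le0
\end{equation}

By \eqref{C1} and uniform approximation, \eqref{C3} holds for every continuous
$X$. Let $\phi\colon[0,T]\to\Hil$ be continuous and take
$X=(J+\eps\Id)^{-1}D^\top\phi$. We get $\int_0^{\tau_j}\Pi_\eps\phi\cdot(b-W_j)\to0$,
whence
\[
\Bigl\lvert\int\phi\cdot(b+\dot z)\dd\nu\Bigr\rvert
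=\lim_j\Bigl\lvert\int_0^{\tau_j}(\phi-\Pi_\eps\phi)\cdot(b-W_j)\dd t\Bigr\rvert
\le K\,\norm{\phi-\Pi_\eps\phi}_{L^2(\nu)}
\]
where $K$ bounds the $L^2$ norms of $b-W_j$. Let $\eps\to0$, then let
$\phi\to\dot z$ in $L^2$. The right-hand side tends to $0$ by
\eqref{eq:tangent}, so
\begin{equation}
\label{eq:ortho}
\int\dot z\cdot(b+\dot z)\dd\nu=0
\end{equation}
By \eqref{eq:tangent} again, $b\cdot\dot z=\Pi b\cdot\dot z$. Adding
\eqref{eq:dissip} and \eqref{eq:ortho} therefore yields
\[
\int\norm{\dot z+\Pi b}^2\dd\nu\le0
\]
So $\nu$ is carried by the set $Z$ of pairs $(t,\theta)$ such that
$f(\theta)=z^t$ and $\dot z^t=-\Pi(\theta)b(\theta)$.

\emph{Choice of a trajectory.} There is a measurable map
$\sigma\colon[0,\tau]\times[0,1]\to\Theta$ such that $\sigma(t,\cdot)$ sends the
uniform law to $\nu_t$ \cite[Lemma~3.22]{Kal02}. Evaluate it at a sequence of
independent uniform variables. By Fubini's theorem, almost any outcome
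provides measurable paths $\sigma_1,\sigma_2,\ldots$ such that, for almost every
$t$, all the pairs $(t,\sigma_i(t))$ lie in $Z$, and the $\sigma_i(t)$ are dense
in the support of $\nu_t$. Extend these paths by $\theta_0$ after time $\tau$.

Let $\Delta_m(t,\theta)\deq\min_{i\le m}\norm{\theta-\sigma_i(t)}$, and choose $m$
with $\int\Delta_m\dd\nu<\eta$. Approximating each $\sigma_i$ in $L^1$ by
continuous paths shows that $\int\Delta_m\dd\nu_j\to\int\Delta_m\dd\nu$. For
$t<\tau$, let $\bar\theta^t$ be the first point of
$\sigma_1(t),\ldots,\sigma_m(t)$ nearest to $\vartheta_j(t)$, or $\sigma_1(t)$ if
$t\ge\tau_j$. Modify it on a null set so that $f(\bar\theta^t)=z^t$ for all $t$.
This is a natural gradient trajectory, and by \eqref{eq:unif} it is
$\eta$-close to $\vartheta_j$ for large $j$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:damped}]
Solutions exist by Peano's theorem. Along any sequence $\lambda\to0$, apply
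Lemma~\ref{lem:crit} with $W=\Pi_\lambda b$. Condition \eqref{C1} holds because
$\norm W\le\norm b$, and the error in \eqref{C2} is zero. Next,
$D^\top(b-W)=\lambda(J+\lambda\Id)^{-1}D^\top b$ has norm at most
$\frac12\sqrt\lambda\,\norm b$, which gives \eqref{C3}. The integrand in
\eqref{C4} is nonnegative as soon as $\lambda\le\eps$. The existence claim is
the case $\tau_j=T$ of the lemma. If $F=\nabla L$, then $L$ is nonincreasing
along the damped flow, which gives the last claim.
\end{proof}

We now add noise and inertia. Theorem~\ref{thm:tango} is the case
$\hat F_k=g_k$, $\hat A_k=\tilde g_k\tilde g_k^\top$, $\beta=\dt$ of the next
statement, in which $F$ need not be a gradient. We write $\E_k$ for the
expectation given everything up to step $k$.

\begin{thm}
\label{thm:general}
On a smooth model, consider the iteration
\begin{align}
u_k&=(1-\beta)(v_{k-1}-\gamma\hat A_kv_{k-1})+\gamma\hat F_k\\
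v_k&=u_k\min(1,V/\norm{u_k}),\qquad\qquad\theta_k=\theta_{k-1}-\dt\,v_k
\end{align}
started at $\theta_0$ and $v_0=0$, where $0\le\beta<1$, the $\hat F_k$ are random
vectors, and the $\hat A_k$ are random symmetric matrices. Assume that whenever
$\theta_{k-1}=\theta\in\Theta$,
\begin{align}
\E_{k-1}\hat F_k&=F(\theta),&
\E_{k-1}\hat F_k\hat F_k^\top&\preccurlyeq C(\theta)\\
\E_{k-1}\hat A_k&=J(\theta),&
\E_{k-1}\hat A_k^2&\preccurlyeq R^2J(\theta)
\end{align}
where $C$ is a continuous field of positive semidefinite matrices with
$\ker J\subset\ker C$.

Fix $0<\gamma\le1/R^2$. Let $\dt\to0$, with $\beta\to0$, $V\to\infty$ and
$\dt\,V^2\to0$.

Then for every $\eta>0$, with probability tending to $1$, the path of the
iterates is $\eta$-close to a natural gradient trajectory issued from
$\theta_0$.
\end{thm}

The next three lemmas check the conditions of Lemma~\ref{lem:crit}, under the
assumptions of this theorem. We may suppose $V\ge1$, $\dt\,V^2\le1$ and
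$\beta\le1/2$. Each step of $\theta$ has length at most $\dt\,V\le1$, so
$\theta_0,\ldots,\theta_n$ lie in a fixed ball. Write $D_k$, $J_k$, $F_k$, $b_k$
for the values at $\theta_k$, and set
\begin{equation}
a_k\deq(1-\beta)v_k,\qquad w_k\deq D_ka_k,\qquad
h_{k+1}\deq\hat F_{k+1}-\hat A_{k+1}a_k
\end{equation}
Thus $u_{k+1}=a_k+\gamma h_{k+1}$ and $\norm{w_k}^2=a_k^\top J_ka_k$. For $k<n$,
\begin{equation}
\label{eq:h}
\E_kh_{k+1}=D_k^\top(b_k-w_k),\qquad
\E_k\norm{h_{k+1}}^2\le3\tr C(\theta_k)+\tfrac32R^2\norm{w_k}^2
\end{equation}
Let $r_k\deq u_k-a_k$ be the velocity removed by clipping and decay. We use the
notation
\[
\av{Y_k}\deq\E\sum_{k<n}\dt\,Y_k
\]
The event $\{k<n\}$ is known at step $k$, so $\av{Y_k}=\av{\E_kY_k}$.

\begin{lem}
\label{lem:apriori}
One has $\av{\norm{w_k}^2}=O(1)$, $\av{\norm{h_{k+1}}^2}=O(1)$, and
$\av{\norm{r_{k+1}}}\to0$.
\end{lem}

\begin{proof}
By \eqref{eq:h} and $\gamma R^2\le1$,
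\begin{align*}
\E_k\norm{u_{k+1}}^2-\norm{a_k}^2
&\le2\gamma\,w_k\cdot b_k-\tfrac\gamma2\norm{w_k}^2+3\gamma^2\tr C(\theta_k)\\
&\le-\tfrac\gamma4\norm{w_k}^2+4\gamma\norm{b_k}^2+3\gamma^2\tr C(\theta_k)
\end{align*}
Let $\kappa_k\deq\norm{u_k}^2-\norm{a_k}^2\ge0$. Since $a_0=0$, the sum of
$\norm{u_{k+1}}^2-\norm{a_k}^2$ over $k<n$ is at least that of $\kappa_{k+1}$.
Hence $\av{\kappa_{k+1}}+\frac\gamma4\av{\norm{w_k}^2}=O(1)$. Together with
\eqref{eq:h}, this proves the first two claims.

Next, $\norm{u_k}^2-\norm{v_k}^2\ge V\norm{u_k-v_k}$ and
$\norm{v_k}^2-\norm{a_k}^2\ge\beta\norm{v_k}^2$. So
$\norm{r_k}\le\kappa_k/V+\sqrt{\beta\kappa_k}$, and by Cauchy--Schwarz,
$\av{\norm{r_{k+1}}}=O(1/V+\sqrt\beta)$.
\end{proof}

\begin{lem}
\label{lem:linear}
For the paths $\vartheta(t)=\theta_{\lfloor t/\dt\rfloor}$ and
$W(t)=w_{\lfloor t/\dt\rfloor}$ on $[0,n\,\dt)$, the left-hand sides of \eqref{C2}
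and \eqref{C3} tend to $0$ in $L^1$. This holds for every continuous $X$.
\end{lem}

\begin{proof}
A Taylor expansion at $\theta_k$ gives
$f(\theta_k)-f(\theta_{k-1})=-\dt\,w_k/(1-\beta)+O(\dt^2V^2)$. Summing, and using
$\dt\norm{w_k}=O(\dt\,V)$ for the last term, we bound the left-hand side of
\eqref{C2} by $O\bigl(\dt\,V^2+\beta\sum_{k<n}\dt\norm{w_k}\bigr)$. This tends to
$0$ in $L^1$.

For \eqref{C3}, by Lemma~\ref{lem:apriori} and uniform approximation we may
assume $X$ smooth, and replace $X(t,\vartheta(t))$ with
$X_k\deq X(k\,\dt,\theta_k)$. The integral becomes
$\sum_{k<n}\dt\,X_k\cdot\E_kh_{k+1}$. Removing $\E_k$ changes it by a martingale
of variance $O(\dt)\av{\norm{h_{k+1}}^2}\to0$. Finally,
$\gamma h_{k+1}=a_{k+1}-a_k+r_{k+1}$, so summation by parts gives
\[
\gamma\sum_{k<n}\dt\,X_k\cdot h_{k+1}
=\dt\,X_n\cdot a_n-\sum_{k<n}\dt\,(X_{k+1}-X_k)\cdot a_{k+1}
+\sum_{k<n}\dt\,X_k\cdot r_{k+1}
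\]
As $X_{k+1}-X_k=O(\dt\,V)$, the first two terms are $O(\dt\,V^2)$. The third tends
to $0$ in $L^1$ by Lemma~\ref{lem:apriori}.
\end{proof}

Lemma~\ref{lem:linear} describes the mean velocity in the directions where $J$
is not small. The other directions have no time to reach equilibrium, yet
they may move the predictions at a speed of order $1$. To move the predictions
against the force $-b$, they would have to spend kinetic energy. We now show
that they receive almost none.

\begin{lem}
\label{lem:energy}
For every $\eps>0$, the negative part of
\[
I\deq\sum_{k<n}\dt\,\bigl(b_k\cdot w_k-F_k^\top(J_k+\eps\Id)^{-1}F_k\bigr)
\]
tends to $0$ in $L^1$.
\end{lem}

\begin{proof}
Fix $\alpha>0$ and an integer $m\ge2$. Let $\psi$ be equal to $1$ on
$[0,\alpha]$, to $0$ on $[2\alpha,\infty)$, and affine in between. Set
$\Psi_k\deq\psi(J_k)$. The kinetic energy of the nearly singular directions is
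\[
\mathcal E_k\deq a_k^\top\Psi_ka_k
\]
Since $a_{k+1}=(1-\beta)v_{k+1}$, we have
$\mathcal E_{k+1}-\mathcal E_k\le Z_k+Y_k$ with
\[
Z_k\deq a_{k+1}^\top(\Psi_{k+1}-\Psi_k)a_{k+1},\qquad
Y_k\deq v_{k+1}^\top\Psi_kv_{k+1}-a_k^\top\Psi_ka_k
\]
As $\mathcal E_0=0$ and $\mathcal E_n\ge0$,
\begin{equation}
\label{eq:balance}
\sum_{k<n}\dt\,(Z_k+Y_k)\ge0
\end{equation}

\emph{Motion of the eigenspaces.} The obvious bound $Z_k=O(\dt\,V^3)$ is too weak.
Let $\chi(s)\deq(1-\psi(s))/s^2$, extended by $0$ at $s=0$. It is bounded and
Lipschitz, and
\[
a^\top\psi(J)a=\norm a^2-(Ja)^\top\chi(J)(Ja)
\]
A Lipschitz function of a symmetric matrix is Lipschitz in the Frobenius
norm, so $\chi(J_{k+1})-\chi(J_k)=O(\dt\,V)$. Also
$(J_{k+1}-J_k)a_{k+1}=O(\dt\,V^2)$. Therefore, with constants depending on
$\alpha$,
\[
\abs{Z_k}=O(\dt\,V^2)\,\bigl(1+\norm{J_ka_{k+1}}^2\bigr)
\]
Now $a_{k+1}$ is $u_{k+1}$ times a scalar in $[0,1]$, and
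$J_ku_{k+1}=D_k^\top w_k+\gamma J_kh_{k+1}$. By Lemma~\ref{lem:apriori},
$\av{\abs{Z_k}}\to0$.

\emph{Fluctuations.} Clipping is $1$-Lipschitz and fixes $a_k$, so
$\norm{v_{k+1}-a_k}\le\gamma\norm{h_{k+1}}$ and
$\abs{Y_k}\le2\gamma V\norm{h_{k+1}}$. The martingale
$\sum_{k<n}\dt\,(Y_k-\E_kY_k)$ thus has variance $O(\dt\,V^2)\to0$.

\emph{Energy brought by the noise.} We drop the time indices. Clipping only
shortens $u$, so
\begin{equation}
\label{eq:Y}
\E_kY_k\le2\gamma\,a^\top\Psi F-2\gamma\,a^\top\Psi Ja
+\gamma^2\,\E_k\norm{\Psi^{1/2}h}^2
\end{equation}
Split $a=a'+a''$, where $a'$ is the component of $a$ on the eigenspaces of $J$
with eigenvalue at most $m\alpha$. Then
\[
\norm{\Psi^{1/2}h}^2\le2\norm{\hat Aa'}^2+4\norm{\Psi^{1/2}\hat Aa''}^2
+4\norm{\Psi^{1/2}\hat F}^2
\]
We bound the three terms in turn. Let $B_k\deq a^\top J\,\mathbf
1_{(\alpha,m\alpha]}(J)\,a$ be the part of $\norm{w_k}^2$ due to the eigenvalues in
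$(\alpha,m\alpha]$. Then
\[
\E_k\norm{\hat Aa'}^2\le R^2\,a'^\top Ja'\le R^2\,(a^\top\Psi Ja+B_k)
\]
For the second term, bound the operator norm of $\Psi^{1/2}\hat A$ by its
Frobenius norm. Since $\hat A$ is symmetric,
\[
\E_k\norm{\Psi^{1/2}\hat Aa''}^2\le\norm{a''}^2\tr(\Psi\,\E_k\hat A^2)
\le\frac{\norm{w_k}^2}{m\alpha}\,R^2\tr(\Psi J)\le\frac{2dR^2}m\norm{w_k}^2
\]
For the third, $\psi(s)\le3\alpha/(s+\alpha)$ gives
\[
\E_k\norm{\Psi^{1/2}\hat F}^2\le\omega(\alpha)
\deq\sup_\Theta\;3\alpha\tr\bigl((J+\alpha\Id)^{-1}C\bigr)
\]
The function under the supremum is continuous in $\theta$. It decreases to $0$
when $\alpha\downarrow0$, because $\ker J\subset\ker C$. By Dini's theorem,
$\omega(\alpha)\downarrow0$.

Insert these bounds in \eqref{eq:Y}. As $\gamma R^2\le1$, the friction term
$-2\gamma\,a^\top\Psi Ja$ absorbs the corresponding noise term, and
\[
\E_kY_k\le2\gamma\Bigl(a_k^\top\Psi_kF_k+B_k+\frac{4d}m\norm{w_k}^2
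+2\gamma\,\omega(\alpha)\Bigr)
\]
With \eqref{eq:balance} and the two previous steps, we obtain
\begin{equation}
\label{eq:passive}
\E\Bigl(\sum_{k<n}\dt\,a_k^\top\Psi_kF_k\Bigr)_-
\le\av{B_k}+\frac{4d}m\av{\norm{w_k}^2}+2\gamma T\omega(\alpha)+o(1)
\end{equation}

\emph{The other directions.} The field $X\deq J\chi(J)F$ is continuous and
satisfies $JX=(\Id-\psi(J))F$. Therefore
\[
b\cdot w=a^\top F=a^\top\Psi F+X^\top F-X\cdot D^\top(b-w)
\]
By Lemma~\ref{lem:linear}, the last term contributes $o(1)$ to $I$ in $L^1$.
Moreover, $1-\psi(s)\ge\frac s{s+\eps}-\frac{2\alpha}\eps$ for all $s\ge0$. Using
$F=D^\top b$ and the singular value decomposition of $D$, this gives
\[
X^\top F\ge F^\top(J+\eps\Id)^{-1}F-\frac{2\alpha}\eps\norm b^2
\]
So $\E I_-$ is at most the right-hand side of \eqref{eq:passive} plus
$2\alpha T\sup_\Theta\norm b^2/\eps$.

\emph{Choice of $\alpha$.} For $\alpha=m^{-1},m^{-2},\ldots,m^{-m}$, the intervals
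$(\alpha,m\alpha]$ are disjoint. So for each $\dt$, one of these values satisfies
$\av{B_k}\le\av{\norm{w_k}^2}/m$. The $o(1)$ terms are uniform over this finite
set of values. Consequently,
\[
\limsup_{\dt\to0}\E I_-\le K\Bigl(\frac1m+\omega(1/m)+\frac1{m\eps}\Bigr)
\]
with $K$ independent of $m$. Letting $m\to\infty$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Take $\vartheta$ and $W$ as in Lemma~\ref{lem:linear}. List as
$\rho_1,\rho_2,\ldots$ the absolute values of the left-hand sides of \eqref{C2}
and \eqref{C3}, and the negative parts of the integrals in \eqref{C4}; there are
countably many. Set $\rho\deq\sum_i2^{-i}\min(1,\rho_i)$. By
Lemmas~\ref{lem:linear} and~\ref{lem:energy}, $\E\rho\to0$. By
Lemma~\ref{lem:apriori}, $\E\int\norm W^2\le K$ for some constant $K$.

Suppose that for some $\eta>0$, along a sequence $\dt_j\to0$, the conclusion fails
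with probability at least $p>0$.\footnote{The event is measurable: for each
value of $n$, being $\eta$-close to some trajectory is an open condition on the
iterates.} By the Markov inequality, each of the events
$\{\int\norm W^2>3K/p\}$ and $\{\rho>3\E\rho/p\}$ has probability at most $p/3$.
So for each $j$ we can pick an outcome for which the conclusion fails and
neither event occurs. The resulting deterministic paths satisfy
\eqref{C1}--\eqref{C4}, yet none of them is $\eta$-close to a natural gradient
trajectory issued from $\theta_0$. This contradicts Lemma~\ref{lem:crit}.
\end{proof}

\appendix
\section{Additional proofs}
\label{sec:app}

\begin{proof}[Proof of Proposition~\ref{prop:rank}]
By the moment conditions, $Qg=0$ and $Q\hat A=\hat AQ=0$ almost surely. On a
compact subset of $U$, the nonzero eigenvalues of $J$ are at least some
$\lambda>0$. By \eqref{eq:R},
\begin{equation}
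\label{eq:contract}
\E\norm{(\Id-\gamma\hat A)x}^2\le(1-\gamma\lambda)\norm x^2
\qquad\text{for }x\in\Ima J
\end{equation}
Let $\mathcal S(M)\deq JM+MJ-\gamma\E[\hat AM\hat A]$, acting on symmetric matrices
with $QM=0$. Then
$M-\gamma\mathcal S(M)=\E[(\Id-\gamma\hat A)M(\Id-\gamma\hat A)]$. By
\eqref{eq:contract}, applied to the eigenvectors of $M$, this map strictly
contracts the trace norm. So $\mathcal S$ is invertible, and
$M\mapsto\mathcal S^{-1}(PMP)$ is $C^1$ in $\theta$. In particular $\Sigma$ is well
defined, and the right-hand side of \eqref{eq:inertial} is $C^1$.

\emph{Moments of the velocity.} Let $N\deq J^+F$ and decompose
\[
v_k=s_k+N_k+x_k,\qquad s_k\deq Q_kv_k,\qquad x_k\in\Ima J_k
\]
Set $y_k\deq(\theta_k,s_k)$, and let $y^t$ be the solution of \eqref{eq:inertial}.
Choose $\eta>0$ such that the closed $2\eta$-neighborhood of the curve $\theta^t$
lies in $U$. On this neighborhood, interpolate by H\"older's inequality between
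\eqref{eq:contract} and the fourth moment bound. This provides $q\in(2,4]$ and
$\varrho<1$ such that $\E\norm{(\Id-\gamma\hat A)x}^q\le\varrho^q\norm x^q$ for
$x\in\Ima J$.

Pick $c\in(1/q,1/2)$ and put $V\deq\dt^{-c}$. In this proof, $n$ is the first $k$
such that $\norm{y_k-y^{k\dt}}>\eta$ or $\norm{v_k}>V$, or $\lfloor T/\dt\rfloor$ if
that is smaller. For $k<n$,
\begin{equation}
\label{eq:split}
\begin{aligned}
Q_kv_{k+1}&=(1-\dt)s_k\\
P_kv_{k+1}&=(1-\dt)(\Id-\gamma\hat A_{k+1})(N_k+x_k)+\gamma g_{k+1}
\end{aligned}
\end{equation}
If moreover $\norm{v_{k+1}}\le V$, then
\begin{equation}
\label{eq:slow}
x_{k+1}=P_kv_{k+1}-N_k+O(\dt\,V^2),\qquad y_{k+1}-y_k=O(\dt\,V^2)
\end{equation}
Hence the $L^q$ norms $\mu_k$ of $x_k\mathbf 1_{k<n}$ satisfy
$\mu_{k+1}\le\varrho\mu_k+O(1)$, and are bounded. By \eqref{eq:split}, so are those of
$v_{k+1}\mathbf 1_{k<n}$. By a union bound, the event
$\Omega\deq\{\max_{k\le n}\norm{v_k}\le V\}$ has probability $1-O(\dt^{qc-1})\to1$.

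\emph{Averaging.} Call a sequence $\zeta_k$ \emph{negligible} if
$\max_{j\le n}\norm{\sum_{k<j}\dt\,\zeta_k}\to0$ in probability. Let $\phi(y)$ be a
scalar $C^1$ function, and let $G(x)$ be either $x$ or $x^{\otimes2}$. Set
\[
\hat x_{k+1}\deq(\Id-\gamma\hat A_{k+1})x_k+\gamma(g_{k+1}-\hat A_{k+1}N_k)
\]
The sequence $\phi(y_{k+1})G(x_{k+1})-\phi(y_k)G(x_k)$ is negligible, since on
$\Omega$ its sums telescope to $O(\dt\,V^2)$. On $\Omega\cap\{k<n\}$, by
\eqref{eq:split}--\eqref{eq:slow}, $x_{k+1}-\hat x_{k+1}$ is $O(\dt\,V^2)$ in $L^2$.
So replacing $\phi(y_{k+1})G(x_{k+1})$ with $\phi(y_k)G(\hat x_{k+1})$ changes each
term by $O(\dt\,V^2)$ in $L^1$ on this event. The martingale differences
$\phi(y_k)\bigl(G(\hat x_{k+1})-\E_kG(\hat x_{k+1})\bigr)\mathbf 1_{k<n}$ are bounded
in $L^{q/2}$. By Burkholder's inequality, the maximum of their sums weighted by
$\dt$ has a moment of order $q/2$ that is $O(\dt^{q/2-1})$, so they are negligible.
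Thus
\[
\phi(y_k)\,\bigl(\E_kG(\hat x_{k+1})-G(x_k)\bigr)\quad\text{is negligible}
\]
By linearity the same holds for operator-valued $\phi$.

For $G(x)=x$, the bracket is $-\gamma J_kx_k$. Multiplying by $J^+$ shows that
$\phi(y_k)x_k$ is negligible for every $\phi$. For $G(x)=x^{\otimes2}$, by
\eqref{eq:Sigma} the bracket is $-\gamma\mathcal S(x_k^{\otimes2}-\Sigma_k)$ plus a
term linear in $x_k$ with $C^1$ coefficients. Applying $\mathcal S^{-1}$ shows that
$\phi(y_k)(x_k^{\otimes2}-\Sigma_k)$ is negligible as well.

\emph{The slow variables.} On $\Omega$, by \eqref{eq:split} and a Taylor expansion of
$Q$ at $\theta_{k+1}$,
\[
s_{k+1}=(1-\dt)s_k+(Q_{k+1}-Q_k)v_{k+1}
=s_k-\dt\,s_k-\dt\,\Gamma_{k+1}(v_{k+1}^{\otimes2})+O(\dt^2V\norm{v_{k+1}}^2)
\]
while $\theta_{k+1}=\theta_k-\dt\,v_{k+1}$. The error terms add up to $O(\dt\,V)$ in
$L^1$, and shifting the index $k+1$ to $k$ in the sums costs $O(\dt\,V^2)$. By the
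previous step, we may then replace $v_k$ with $s_k+N_k$, and $v_k^{\otimes2}$ with
$(s_k+N_k)^{\otimes2}+\Sigma_k$. So, denoting by $H$ the right-hand side of
\eqref{eq:inertial},
\[
\max_{j\le n}\Bigl\lVert y_j-y_0-\sum_{k<j}\dt\,H(y_k)\Bigr\rVert\to0
\quad\text{in probability}
\]
By Gr\"onwall's lemma, $\max_{j\le n}\norm{y_j-y^{j\dt}}\to0$ in probability. It
follows that $n=\lfloor T/\dt\rfloor$ with probability tending to $1$, which proves
the convergence and the bound on $v_k$.

Finally, $J_ks_k=0$ passes to the limit, so $s^t\in\ker J(\theta^t)=\ker D(\theta^t)$.
Hence $D\dot\theta=-DJ^+F$, which is \eqref{eq:nat}.
\end{proof}

\end{document}
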